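# Sharp stability and optimal rank for Data Shapley under kernel approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank kernel approximation makes Data Shapley for kernel ridge regression cheaper to compute. Shin, Rho and Kang (2026) bounded the resulting error in each of the $n$ values by $O\big(\frac{\log n}{n}\|K-L\|_2\big)$, where $L$ approximates the kernel matrix $K$. We determine the best constant in this inequality up to an absolute factor, jointly in the sample size, kernel bound and regularization. At fixed regularization it has order $1/n$. We then replace the spectral norm by an explicit norm that improves their bound by a factor of up to $n$, and prove that no smaller norm works. For every bounded kernel, rank-$r$ eigen-truncation with its diagonal restored has total error $O(\log n/r)$ and largest error $O(\log n/(n\sqrt r))$. For large $n$, both rates are optimal among low-rank-plus-diagonal approximations chosen without the labels. With the same correction, $O(\log^3 n)$ uniform Nyström landmarks give accuracy $1/n$ in every value. We also obtain the sharp bounds for a coalition-independent ridge.

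## 1 Introduction

Data Shapley (Ghorbani & Zou, 2019; Jia et al., 2019) scores a training sample by averaging its effect on models fitted to all subsets of the data. FreeShap (Wang et al., 2024) replaces these fits by kernel regressions. LRFShap (Shin et al., 2026) further replaces the kernel matrix $K$ by a low-rank matrix $L$.

The guarantee for this last step is Proposition 3.2 of Shin et al., which to our knowledge is the best available. For $n$ samples, a kernel bounded by $\kappa^2$, regularization $\rho$ and $\mu:=\kappa^2/\rho$, it says that the Shapley vectors satisfy

$$
\|\mathcal S(K)-\mathcal S(L)\|_\infty\le \frac{4\kappa^2}{\rho^2}(1+\mu)\,\frac{1+\log n}{n}\,\|K-L\|_2. \tag{1}
$$

The values sum to a bounded quantity, so the natural target accuracy is $1/n$. To reach it, (1) needs $\|K-L\|_2=O(1/\log n)$, although $\|K\|_2$ can have order $n$. This requires strong spectral decay, and Shin et al. obtain no such guarantee for uniform Nyström sampling. The question of this paper is:

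> *Which part of the kernel error changes Data Shapley values, and what rank is needed to control it?*

The error enters in two ways. The diagonal of $K-L$ matters through small coalitions. The remaining entries matter only through averages along rows. Table 1 lists the resulting bounds.

| Quantity | From Shin et al. | This paper |
|---|---|---|
| Largest error per unit of $\lVert K-L\rVert_2$ | $\frac{\kappa^2}{\rho^2n}(1+\mu)(1+\log n)$ | $\frac{\kappa^2}{\rho^2n}(1+\log\min\{n,1+\mu\})$, sharp |
| Largest error per unit of entrywise error | $\log n$ | $\log n/n$, sharp |
| Largest error at rank $r$ | $\log n/r$ | $\log n/(n\sqrt r)$, sharp |
| Total error at rank $r$ | $n\log n/r$ | $\log n/r$, sharp |
| Uniform landmarks certifying error $1/n$ | no number below $n$ | $\log^3 n$ |

**Table 1.** Orders of the bounds for an arbitrary bounded kernel. After the first row, $\kappa$ and $\rho$ are fixed. Our last three entries use the diagonal correction of Section 3.2, and the rank rates are sharp for large $n$.

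We make three contributions.

- We find the exact order of the Lipschitz constant in (1), for both the size-scaled and the fixed ridge (Proposition 3.1).
- For every $p$, we identify the smallest norm of $K-L$ that controls the $\ell_p$ Shapley error. The upper bound also allows the test–train block to be approximated (Propositions 3.2 and 3.3).
- We show that uncorrected truncation can fail at rank $n/2$, whereas diagonal-corrected truncation attains the optimal rates (Propositions 3.4 and 3.5, Corollary 3.1).

## 2 Preliminaries

**Notation.** The training and test index sets are $N$ and $T$, with $n=|N|\ge2$. An *instance* consists of inputs, labels in $[-1,1]$, and a positive-semidefinite kernel with $k(x,x)\le\kappa^2$. Kernel blocks are written $K_{AB}$, and $K=K_{NN}$. We write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$. The symbol $\asymp$ hides absolute constants. The symbols $O(\cdot)$ and $\asymp_{\kappa,\rho}$ hide constants that depend only on $\kappa$ and $\rho$.

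For a matrix $E$, let $\operatorname{diag}E$ be its diagonal vector, let $E^\circ$ be $E$ with its diagonal set to zero, and put

$$\|E\|_{\infty\to p}=\max_{\|v\|_\infty\le1}\|Ev\|_p.$$

**Kernel regression games.** A coalition of size $s$ uses the ridge $\rho h_s$, where $\rho>0$. We consider two rules:

$$
\text{scaled ridge: } h_s=s,\quad \ell_n:=1+\log n;\qquad\qquad
\text{fixed ridge: } h_s=n,\quad \ell_n:=1 .
$$

The scaled rule is the setting of (1). The fixed rule is the one implemented in LRFShap, and any fixed ridge $\gamma$ corresponds to $\rho=\gamma/n$. For a training block $G\succeq0$ and a test block $G_{TN}$, the utility is

$$
U(S)=-\frac1{|T|}\big\|Y_T-G_{TS}(G_{SS}+\rho h_{|S|}I)^{-1}Y_S\big\|_2^2 ,
$$

and the empty coalition predicts zero.

**Data Shapley.** The Shapley value of a game $V$ is

$$
\phi_i(V)=\frac1n\sum_{s=1}^n\mathbb E_s\big[V(S)-V(S-i)\,\big|\,i\in S\big], \tag{2}
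$$

where $\mathbb E_s$ averages over the $s$-subsets $S$ of $N$. We write $\mathcal S(G,G_{TN})=\phi(U)$ and $\mathcal S(G)=\mathcal S(G,K_{TN})$. We also use Lemma 1 of Jia et al. (2019): for $i\ne j$,

$$
\phi_i(V)-\phi_j(V)=\frac1{n-1}\sum_{s=1}^{n-1}\mathbb E\big[V(R+i)-V(R+j)\big], \tag{3}
$$

where $R$ is a uniform $(s-1)$-subset of $N\setminus\{i,j\}$.

**Eigen and Nyström approximations.** Rank-$r$ eigen-truncation keeps the $r$ leading eigenpairs of $K$. The Nyström approximation with landmarks $M$ is $K_{NM}K_{MM}^\dagger K_{MN}$. If $K_{ij}=\langle\psi_i,\psi_j\rangle$, both have the form $L_{ij}=\langle\psi_i,\Pi\psi_j\rangle$ for an orthogonal projection $\Pi$. Hence $0\preceq L\preceq K$. The features of LRFShap apply the same projection to the test block.

## 3 Sharp Kernel Approximation Bounds for Data Shapley

All proofs are in Appendix B. A statement that names no ridge rule holds for both.

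### 3.1 Kernel–Shapley Analysis

We begin under exactly the hypotheses of (1). Let $\Lambda$ be the supremum of $\|\mathcal S(K)-\mathcal S(L)\|_\infty/\|K-L\|_2$ over all instances and all positive-semidefinite $L\neq K$.

**Proposition 3.1 (Optimal spectral-norm stability).** *For all $n\ge2$ and $\kappa,\rho>0$, the scaled ridge has*

$$
\boxed{\ \Lambda\asymp\frac{\kappa^2}{\rho^2\,n}\Big(1+\log\min\Big\{n,\,1+\frac{\kappa^2}{\rho}\Big\}\Big).\ }
$$

*The fixed ridge $\gamma=\rho n$ has $\Lambda\asymp\kappa^2/(\rho^2n)=\kappa^2n/\gamma^2$.*

Thus the factor $1+\mu$ in (1) can be dropped, and the logarithm stops growing once $n>1+\mu$. Any further gain requires a different measure of kernel error. For $1\le p\le\infty$, define

$$
\mathcal N_p(E)=
\begin{cases}
\|\operatorname{diag}E\|_p+\dfrac{1+\log n}{n}\,\|E\|_{\infty\to p}&\text{for the scaled ridge},\\[2mm]
\dfrac1n\,\|E\|_{\infty\to p}&\text{for the fixed ridge}.
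\end{cases}
$$

**Proposition 3.2 (Stability in a weaker norm).** *Let $L\succeq0$ and $L_{TN}$ have entries of absolute value at most $\kappa^2$. For every $1\le p\le\infty$,*

$$
\boxed{\ \|\mathcal S(K)-\mathcal S(L,L_{TN})\|_p\le\frac{C_{\kappa,\rho}}{n}\Big(\mathcal N_p(K-L)+\frac{\ell_n}{|T|}\sum_{t\in T}\|K_{tN}-L_{tN}\|_p\Big),\ }
$$

*where $C_{\kappa,\rho}$ depends only on $\kappa$ and $\rho$.*

The norm $\|E\|_{\infty\to\infty}$ is the largest absolute row sum. Therefore

$$\mathcal N_\infty(E)\le3\|E\|_2\qquad\text{and}\qquad \mathcal N_\infty(E)\le2\ell_n\max_{i,j}|E_{ij}|.$$

For $E=\varepsilon\mathbf 1\mathbf 1^\top$, for example, Proposition 3.2 gives $O(\varepsilon\log n/n)$, while (1) gives $O(\varepsilon\log n)$.

The dependence on $K-L$ is sharp for every perturbation direction.

**Proposition 3.3 (No smaller norm suffices).** *There is $c_{\kappa,\rho}>0$ with the following property. For every $n$, $p$ and symmetric $E$, some instance with $K\succ0$ and $\max_iK_{ii}\le\kappa^2/2$ satisfies, for all sufficiently small $|\tau|$,*

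$$
\boxed{\ \|\mathcal S(K)-\mathcal S(K+\tau E)\|_p\ge\frac{c_{\kappa,\rho}}{n}\,\mathcal N_p(\tau E).\ }
$$

Consequently, any seminorm that can replace $\mathcal N_p$ in Proposition 3.2 is at least a constant multiple of $\mathcal N_p$.

### 3.2 Diagonal-Corrected Low-Rank Computation

Under the scaled ridge, the diagonal term of $\mathcal N_p$ carries no factor $1/n$. This is an obstruction for eigen-truncation and for every choice of Nyström landmarks.

**Proposition 3.4 (Limitation of uncorrected approximation).** *Use the scaled ridge, $K=\frac{\kappa^2}2(I+\mathbf 1\mathbf 1^\top)$, and one test point with $K_{tN}=\frac{\kappa^2}2\mathbf 1^\top$. For every $L$ of rank $r$ with $0\preceq L\preceq K$, there are labels in $\{\pm1\}$ such that*

$$
\|\mathcal S(K)-\mathcal S(L)\|_1\ge\frac12\Big(\frac{\mu}{1+\mu}\Big)^2\Big(1-\frac rn\Big).
$$

The remedy is to restore the diagonal. Let $L^+$ agree with $L$ off the diagonal and with $K$ on it. This is the FITC correction from sparse Gaussian process regression (Snelson & Ghahramani, 2006; Quiñonero-Candela & Rasmussen, 2005). By the Woodbury identity, a coalition of size $s$ is still solved in $O(sr^2+r^3)$ operations. Applying the exact test block costs a further $O(|T|s)$.

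**Corollary 3.1 (Guarantees without spectral decay).** *Let $0\preceq L\preceq K$ and $\eta=\|K-L\|_2/n$. Then*

$$
\boxed{\ \|\mathcal S(K)-\mathcal S(L^+)\|_1=O(\ell_n\eta),\qquad
\|\mathcal S(K)-\mathcal S(L^+)\|_\infty=O\Big(\frac{\ell_n\sqrt\eta}{n}\Big).\ }
$$

*Under the fixed ridge, the same bounds hold for $L$ itself. Moreover:*

1. *Rank-$r$ eigen-truncation has $\eta\le\kappa^2/(r+1)$.*
2. *Nyström approximation with $m$ independent uniform landmarks has $\eta\le16\kappa^2\log(n/\delta)/m$ with probability at least $1-\delta$.*
3. *In both cases, projecting the test block as well gives $\ell_1$ error $O(\ell_n\sqrt\eta)$.*

No other approximation of this form has a better worst-case rate. Let $\mathcal L_r$ be the set of matrices $L_0+D$ whose diagonal entries are at most $\kappa^2$, where $L_0\succeq0$ has rank at most $r$ and $D\succeq0$ is diagonal. The best error achievable without seeing the labels is

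$$
\mathcal E_p(n,r)=\sup_{\text{kernel, inputs}}\ \inf_{L\in\mathcal L_r}\ \sup_{\text{labels}}\ \|\mathcal S(K)-\mathcal S(L)\|_p .
$$

**Proposition 3.5 (Optimal rates in the rank).** *For every $r\ge1$ and all $n\ge n_0(r,\kappa,\rho)$,*

$$
\boxed{\ \mathcal E_1(n,r)\asymp_{\kappa,\rho}\frac{\ell_n}{r},\qquad
\mathcal E_\infty(n,r)\asymp_{\kappa,\rho}\frac{\ell_n}{n\sqrt r}.\ }
$$

*Diagonal-corrected eigen-truncation attains both rates.*

## 4 Consequences and Q&A

**Q. Can uniform Nyström sampling reach the $1/n$ scale?**

**A. Yes, for every bounded kernel, once the diagonal is restored.**

By Corollary 3.1, $m=O(\epsilon^{-2}\ell_n^2\log(n/\delta))$ landmarks make every error at most $\epsilon/n$ with probability $1-\delta$.

This is consistent with the counterexample in Corollary 3.1 of Shin et al. There, with high probability, $K-L$ is an all-ones block of size about $n^{1/3}$, and the errors on that block have order $1/n$. Proposition 3.2 gives exactly this order, whereas (1) gives $n^{-2/3}\log n$. After correction, our bound falls to $O(n^{-5/3}\log n)$. The failure in that example is therefore caused by the missing diagonal.

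**Q. Is eigen-truncation safe without the correction?**

**A. Not in the worst case under the scaled ridge.**

In Proposition 3.4, take an eigen-truncation of rank $1\le r\le n/2$. It retains the eigenvector $\mathbf 1$, so it reproduces the test block and the full-data prediction exactly. Nevertheless, for some labels its total Shapley error is bounded below independently of $n$. Since $\|K-L\|_2=\kappa^2/2$, Proposition 3.1 caps each error at $O(1/n)$. Hence a constant fraction of all samples have error of order $1/n$.

**Q. What changes with a fixed ridge?**

**A. The correction and the logarithm both disappear, but the size of the ridge matters.**

If $\gamma$ is proportional to $n$, rank $O(1/\epsilon)$ gives total error $\epsilon$ for every $n$. If $\gamma$ is held constant as $n$ grows, Proposition 3.1 shows that the Lipschitz constant grows linearly in $n$. No analogue of (1) that decays with $n$ exists in that regime.

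## 5 Conclusion

We determined the spectral-norm Lipschitz constant of Data Shapley for kernel ridge regression up to an absolute factor, and identified the smallest norm that controls its error. This norm explains why eigen and Nyström approximations can both fail and why restoring the diagonal repairs them. It also yields the optimal worst-case trade-off between rank and error.

**Limitations and future work.** The results concern exact Shapley values of the squared-error utility. They do not cover accuracy utilities or Monte Carlo truncation, and we report no experiments. Only Proposition 3.1 is sharp in $\kappa$ and $\rho$. Our upper bounds deteriorate as $\rho\to0$, so they do not explain the good performance that Shin et al. observe with a very small fixed ridge. The lower bounds in Proposition 3.5 use $n$ at least exponential in $r$, and we do not determine the optimal rates for larger ranks.

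## References

- N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing*, 2006.
- F. Bach. Sharp analysis of low-rank kernel matrix approximations. *COLT*, 2013.
- O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.
- C. Cortes, M. Mohri, and A. Talwalkar. On the impact of kernel approximation on learning accuracy. *AISTATS*, 2010.
- A. Ghorbani, M. Kim, and J. Zou. A distributional framework for data valuation. *ICML*, 2020.
- A. Ghorbani and J. Zou. Data Shapley: Equitable valuation of data for machine learning. *ICML*, 2019.
- P. Hu, Y. Hu, J. W. Ma, and H. Zhao. A unified theory of random projection for influence functions. arXiv:2602.10449, 2026.
- R. Jia et al. Towards efficient data valuation based on the Shapley value. *AISTATS*, 2019.
- J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics*, 1979.
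- Z. Liu, K. Lee, Y. Zhang, and W. Tang. Shapley density: A population approach to data valuation. arXiv:2612.09480, 2026.
- C. Musco and C. Musco. Recursive sampling for the Nyström method. *NeurIPS*, 2017.
- J. Quiñonero-Candela and C. E. Rasmussen. A unifying view of sparse approximate Gaussian process regression. *JMLR*, 2005.
- A. Rudi, R. Camoriano, and L. Rosasco. Less is more: Nyström computational regularization. *NeurIPS*, 2015.
- S. Shin, D. Rho, and M. Kang. On the low rank theory of Data Shapley: A kernel perspective. arXiv:2611.36228, 2026.
- E. Snelson and Z. Ghahramani. Sparse Gaussian processes using pseudo-inputs. *NeurIPS 18*, 2006.
- M. Tamine, B. Heymann, M. Vono, and P. Loiseau. An asymptotic analysis of the Shapley value for dataset valuation. arXiv:2607.03374, 2026.
- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
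- J. Wang, X. Lin, R. Qiao, C.-S. Foo, and B. K. H. Low. Helpful or harmful data? Fine-tuning-free Shapley attribution for explaining language model predictions. *ICML*, 2024.
- L. Watson, R. Andreeva, H.-T. Yang, and R. Sarkar. Differentially private Shapley values for data evaluation. arXiv:2206.00511, 2022.

## Appendix A. Related work

**Stability of Data Shapley.** The closest work is Shin et al. (2026), whose setting we adopt. They bound each coalition utility separately, using the resolvent identity as in Cortes et al. (2010). We also use the cancellation between the two utilities in a marginal contribution. The fact that stable learners (Bousquet & Elisseeff, 2002) have marginal contributions of order $1/s$ was used by Jia et al. (2019) and Watson et al. (2022). Ghorbani et al. (2020) study stability under changes of the data point and the data distribution.

**Asymptotics of Data Shapley.** Tamine et al. (2026) find a leading term of order $\log n/n$ for smooth functionals of the empirical distribution. Liu et al. (2026) find a population limit in a setting that corresponds to our fixed ridge. Lemma B.5 is a version of these expansions for deterministic data, and we use it only for Proposition 3.5. The remainders in such expansions do not vanish as $L\to K$, so they do not give Lipschitz bounds.

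**Low-rank approximation.** Bach (2013), Rudi et al. (2015) and Musco & Musco (2017) analyze Nyström approximation for prediction. The matrix estimate in part 2 of Corollary 3.1 is standard in this literature, and we prove it for completeness. Hu et al. (2026) obtain sketching guarantees for influence functions, which involve a single fitted model. The connection between Grothendieck's inequality and cut-type matrix norms is developed by Alon & Naor (2006).

## Appendix B. Proofs

The Shapley vector is an average over test points, so it suffices to prove the upper bounds for $T=\{t\}$. Our lower bounds also use one test point. Write $y=Y_N$ and, unless stated otherwise, $b=K_{Nt}$. Unmarked norms are Euclidean.

For uniform random signs $\sigma$ we have $E_{ii}=\mathbb E[\sigma_i(E\sigma)_i]$. Jensen's inequality therefore gives

$$
\|\operatorname{diag}E\|_p\le\|E\|_{\infty\to p},\qquad \|E^\circ\|_{\infty\to p}\le2\|E\|_{\infty\to p}. \tag{4}
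$$

Put $\pi_s=(s-1)/(n-1)\le s/n$. The sum $\sum_sh_s^{-2}$ has order $1$ under the scaled rule and equals $1/n$ under the fixed rule. Also $\sum_s\pi_sh_s^{-2}\asymp\ell_n/n$. With (4), this yields

$$
\mathcal N_p(E)\asymp\sum_{s=1}^n\frac{\|\operatorname{diag}E\|_p+\pi_s\|E^\circ\|_{\infty\to p}}{h_s^2}. \tag{5}
$$

We will also use Hölder's inequality in the forms

$$
n^{1/p}\|v\|_1\le n\|v\|_p,\qquad n^{1/p}\|E\|_{\infty\to1}\le n\|E\|_{\infty\to p}. \tag{6}
$$

### B.1 Proof of Proposition 3.1

Let $\varepsilon=\|K-L\|_2$, and fix $s\ge1$ and $\lambda>0$. For $G\in\{K,L\}$ and $|S|\le s$, let $Q_S^G$ be $(G_{SS}+\lambda I)^{-1}$, padded with zeros to size $n\times n$. Put $P^G_S=b^\top Q^G_Sy$. The utility difference at ridge $\lambda$ is

$$
D(S)=(P^K_S-P^L_S)(2y_t-P^K_S-P^L_S).
$$

**Lemma B.1 (Coalition and insertion bounds).** *Let $\zeta=\kappa^2s/\lambda$ and $\theta=s^{-1/2}+\sqrt{(\kappa^2+\varepsilon)/\lambda}$.*

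1. *If $|S|\le s$, then $|D(S)|\le4\zeta\min\{1+\zeta,\ \varepsilon/\lambda\}$.*
2. *If $\varepsilon\le\lambda$, $|R|<s$ and $i\notin R$, then $|D(R+i)-D(R)|\le16\,\theta\,\zeta\,\varepsilon/\lambda$.*

*Proof.* We use the implication

$$
gg^\top\preceq a(G+\lambda I)\quad\Longrightarrow\quad g^\top Q_S^Gg\le a,\qquad\|Q_S^Gg\|^2\le a/\lambda. \tag{7}
$$

It follows by evaluating the hypothesis at $Q_S^Gg$ and using $(Q_S^G)^2\preceq Q_S^G/\lambda$.

Put $e=\varepsilon/\lambda$, $M=\max\{1,e\}$ and $x=\min\{\zeta,\sqrt\zeta\}$. Both $x$ and $x^2$ are at most $\zeta$. Positivity of the kernel gives

$$bb^\top\preceq\kappa^2K\preceq\kappa^2M(L+\lambda I).$$

Combining (7) with $\|Q_S^G\|\le1/\lambda$ and $\|b\|_\infty\le\kappa^2$, we get

$$
\|Q^G_Sy\|\le\frac{\sqrt s}\lambda,\qquad\|Q_S^Kb\|\le\frac x{\sqrt s},\qquad\|Q^L_Sb\|\le\frac{x\sqrt M}{\sqrt s}.
$$

Thus $|P_S^K|\le x$ and $|P_S^L|\le x\sqrt M$. Both predictions are also at most $\zeta$ in absolute value. The resolvent identity gives

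$$
P^K_S-P^L_S=(Q^K_Sb)^\top(L-K)(Q^L_Sy),\qquad\text{so}\quad|P^K_S-P^L_S|\le xe. \tag{8}
$$

If $e\le1$, then $|D(S)|\le2xe(1+x)\le4\zeta e$. In general,

$$|D(S)|\le2|P^K_S-P^L_S|+\max_G(P^G_S)^2.$$

The right side is always at most $4\zeta+\zeta^2$. When $e>1$ it is at most $2xe+x^2e\le3\zeta e$. This proves part 1.

For part 2 we have $M=1$. Let $g$ be column $i$ of $G$, and let $v=\mathbf e_i-Q_R^Gg$, where $\mathbf e_i$ is the coordinate vector. Block inversion gives

$$
Q^G_{R+i}-Q^G_R=\frac{vv^\top}{v^\top(G+\lambda I)v}.
$$

Since $\|v\|\ge1$, this matrix maps any vector $u$ to a vector of norm at most $|v^\top u|/\lambda$. We have $gg^\top\preceq G_{ii}G$ and $G_{ii}\le\kappa^2+\varepsilon$. So (7) and the Cauchy–Schwarz inequality give

$$
\|v\|_1\le1+\sqrt{sG_{ii}/\lambda}\le\theta\sqrt s,\qquad
|v^\top b|\le\kappa^2+\kappa\sqrt{G_{ii}}\le2\kappa\theta\sqrt\lambda .
$$

The first estimate also gives $|v^\top b|\le\kappa^2\theta\sqrt s$.

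Inserting $i$ therefore moves $Q^Gy$ by at most $\theta\sqrt s/\lambda$ and $Q^Gb$ by at most $2\theta x/\sqrt s$. It moves each $P^G$ by at most $2\theta x$. By (8), it moves $P^K-P^L$ by at most $3\theta xe$. Hence $D$ changes by at most

$$3\theta xe\cdot2(1+x)+xe\cdot4\theta x\le16\theta\zeta e.\qquad\square$$

**Upper bounds.** Let $V$ be the difference of the two games. Efficiency gives $n\phi_i(V)=V(N)+\sum_{j\ne i}(\phi_i(V)-\phi_j(V))$. By (3),

$$
n|\phi_i(V)|\le|V(N)|+\sum_{s=1}^{n-1}\delta_s,\qquad \delta_s:=\max_{j,\ |R|=s-1}|V(R+i)-V(R+j)|.
$$

The two coalitions in $\delta_s$ have the same ridge $\lambda=\rho h_s$, so Lemma B.1 applies to both.

Under either rule $\zeta\le\mu$. Part 1 gives $|V(N)|\le4\mu\varepsilon/(\rho n)$ and $\delta_s\le8\mu\varepsilon/(\rho h_s)$, so

$$n|\phi_i(V)|\le8\mu\ell_n\varepsilon/\rho.$$

This proves the bound for the fixed rule, and for the scaled rule when $n\le1+\mu$.

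For the scaled rule, put $s_0=\varepsilon/\rho$. Part 1 gives

$$
\sum_{s<s_0}\delta_s\le8\mu\int_0^{s_0}\min\{1+\mu,s_0/u\}\,du=8\mu s_0\big(1+\log(1+\mu)\big).
$$

For $s\ge s_0$ both parts apply, and $\theta\le\sqrt{2(1+\mu)/s}+\sqrt{s_0/s}$. Therefore

$$
\sum_{s\ge s_0}\delta_s\le32\mu s_0\Big[\sum_{s\ge1}\frac1s\min\Big\{1,\sqrt{\tfrac{2(1+\mu)}s}\Big\}+\sum_{s\ge s_0}\frac{\sqrt{s_0}}{s^{3/2}}\Big]\le32\mu s_0\big(8+\log(1+\mu)\big),
$$

where we used $\sum_{s\ge a}s^{-3/2}\le3/\sqrt a$. Since $\mu s_0=\kappa^2\varepsilon/\rho^2$, the upper bound follows.

**Lower bound for the scaled ridge.** Use scalar features with $\psi_1=\psi_t=\kappa$, and let $L=K+\varepsilon I$. The prediction of $S$ under $L$ is

$$\frac{\kappa\,\psi_S^\top y_S}{\|\psi_S\|^2+\rho|S|+\varepsilon}.$$

If a dot denotes the derivative at $\varepsilon=0$, then $\Lambda\ge|\dot\phi_1|$.

For $\mu\le1$, take $\psi_j=0$ for all other training samples, $y_1=1$ and $y_t=-1$. Every term of $\dot\phi_1$ in (2) is positive. The term $s=1$ gives $n\dot\phi_1\ge2\kappa^2/(\kappa^2+\rho)^2\ge\kappa^2/(2\rho^2)$.

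For $\mu\ge1$, take $y_1=y_t=0$, and give every other training sample $\psi_j=\sqrt\rho$ and $y_j=1$. Then

$$
n\dot\phi_1=\frac{2\kappa^2}{\rho^2}\sum_{m=1}^{n-1}\Big[\frac{m^2}{(2m+1+\mu)^3}-\frac1{8m}\Big].
$$

Every bracket is negative, and it is at most $-(\frac18-\frac1{27})/m$ when $m\le1+\mu$. The harmonic sum over $m\le\min\{n-1,1+\mu\}$ is at least $\frac12(1+\log\min\{n,1+\mu\})$. This gives the claimed order.

**Lower bound for the fixed ridge.** Take $\psi_t=\kappa$, $y_t=-1$ and $\psi_1=y_1=0$. Give every other training sample $\psi_j=\min\{\kappa,\sqrt\rho\}$ and $y_j=1$. Sample 1 has value zero under $K$.

Let $L=\rho uu^\top$ with $u=(\sqrt n,1,\dots,1)$, so that $\|K-L\|_2\le2\rho n$. With $m=|S-1|$ and $x=\min\{\mu,\sqrt\mu\}$,

$$
P^L_S=\frac xn\Big(m-\frac{m^2}{n+m+n\mathbf 1[1\in S]}\Big).
$$

Without sample 1, this is at least $xm/(2n)$. Adding sample 1 raises it by at least $xm^2/(6n^2)$. The utility is $-(1+P^L_S)^2$, so

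$$
|\mathcal S(L)_1|\ge\frac1n\sum_{m=0}^{n-1}\Big(1+\frac{xm}{2n}\Big)\frac{xm^2}{3n^2}\ge c(x+x^2)\ge c\mu
$$

for an absolute constant $c>0$. Hence $\Lambda\ge c\mu/(2\rho n)$. $\square$

### B.2 Proof of Proposition 3.2

We differentiate along the segment between the two kernels. The derivative is a weighted sum of the entries of $L-K$, and we control the weights in the factorization norm

$$
\|X\|_{\rm fac}=\inf\Big\{\max_j\|u_j\|\,\max_l\|v_l\|:\ X_{jl}=\langle u_j,v_l\rangle\Big\}.
$$

Taking tensor products shows that this norm is submultiplicative under entrywise multiplication. It is at most $\|u\|_\infty\|v\|_\infty$ for $X=uv^\top$, and at most $\max_jX_{jj}$ for $X\succeq0$. The real Grothendieck inequality, whose constant is less than 2 (Krivine, 1979), states that

$$
\Big|\sum_{j,l}H_{jl}X_{jl}\Big|\le2\|H\|_{\infty\to1}\|X\|_{\rm fac}. \tag{9}
$$

Neither norm increases on passing to a submatrix.

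**Lemma B.2 (Sampling pairs).** *Let $H$ be an $m\times m$ matrix with zero diagonal, and let $2\le s\le m$. Let $F(S;j,l)$ be defined for $s$-subsets $S$ and distinct $j,l\in S$. Suppose that each of the following arrays is the off-diagonal part of a matrix of factorization norm at most $M$:*

- *$(F(S;j,l))_{j,l\in S}$, for every $S$ of size $s$;*
- *$(F(R+j+l;j,l))_{j,l\notin R}$, for every $R$ of size $s-2$.*

*Then, for a uniform $s$-subset $S$,*

$$\Big|\mathbb E\sum_{j\ne l\in S}H_{jl}F(S;j,l)\Big|\le8M(s/m)^2\|H\|_{\infty\to1}.$$

*Proof.* If $s\ge m/2$, apply (9) for each $S$. Otherwise, reindex by $R=S\setminus\{j,l\}$ and apply (9) for each $R$. This gives the bound $2M\|H\|_{\infty\to1}\binom m{s-2}/\binom ms$. The ratio of binomial coefficients is $\frac{s(s-1)}{(m-s+2)(m-s+1)}\le4s^2/m^2$. $\square$

**Residual representation.** Let $G_{jl}=\langle\psi_j,\psi_l\rangle$ with $\|\psi_j\|\le\kappa$, and let $b$ be any vector with $\|b\|_\infty\le\kappa^2$. For $R\subseteq N$, $h\ge\max\{1,|R|\}$ and $v\in\{b,y\}$, define

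$$
B_{R,h}=\Big(\sum_{j\in R}\psi_j\psi_j^\top+\rho hI\Big)^{-1},\qquad
w_{R,h}(v)=B_{R,h}\sum_{j\in R}v_j\psi_j,\qquad
z^{R,h}_j(v)=v_j-\langle\psi_j,w_{R,h}(v)\rangle .
$$

The residual $z_j^{R,h}$ is defined for every $j\in N$. By the Woodbury identity, $(G_{RR}+\rho hI)^{-1}v_R$ has entries $z_j^{R,h}(v)/(\rho h)$. The prediction is therefore

$$P_{R,h}=\frac1{\rho h}\sum_{j\in R}b_jz_j^{R,h}(y).$$

For $j,l\in N$, set

$$
X^{R,h}_{jl}=\frac{2(P_{R,h}-y_t)}{(\rho h)^2}z_j^{R,h}(b)\,z_l^{R,h}(y),\qquad
W^{R,h}_j=\frac{2(P_{R,h}-y_t)}{\rho h}z_j^{R,h}(y).
$$

For $R\subseteq S$ and a common value of $h$, which we suppress, we have

$$
w_S(v)=w_R(v)+B_R\sum_{a\in S\setminus R}z_a^S(v)\psi_a,\qquad
P_S=P_R+\frac1{\rho h}\sum_{a\in S\setminus R}z^R_a(b)\,z_a^S(y). \tag{10}
$$

The first identity rearranges the normal equations for $w_S$. Substituting it into the terms $j\in R$ of $P_S$ gives the second.

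**Lemma B.3 (Inserting one or two samples).**

1. *The quantities $z_j^{R,h}(v)$ and $P_{R,h}$ are $O(1)$. They change by $O(1/h)$ when $(R,h)$ is replaced by $(R+i,h')$, where $i\notin R$, $h'\in\{h,h+1\}$ and $h'\ge|R|+1$. Consequently, $\|X^{R,h}\|_{\rm fac}=O(h^{-2})$ and $\|W^{R,h}\|_\infty=O(h^{-1})$. The same replacement changes $X$ and $W$ by $O(h^{-3})$ and $O(h^{-2})$ in these norms.*
2. *If $h\ge|R|+2$, there is a matrix $\widehat X^{R,h}$ with $\widehat X^{R,h}_{jl}=X_{jl}^{R+j+l,h}$ for all distinct $j,l\notin R$, and $\|\widehat X^{R,h}-X^{R,h}\|_{\rm fac}=O(h^{-3})$.*

*Proof.* Since $\|B_{R,h}\|\le1/(\rho h)$, we have $\|w_{R,h}(v)\|\le\kappa\|v\|_\infty/\rho$. This bounds $z$ and $P$. Subtracting the normal equations gives

$$
w_{R+i,h'}-w_{R,h}=B_{R+i,h'}\big(z_i^{R,h}\psi_i-\rho(h'-h)w_{R,h}\big),
$$

which has norm $O(1/h)$. So every residual changes by $O(1/h)$. The sum defining $P$ gains one term of size $O(1/h)$, and each of its at most $h$ old terms changes by $O(h^{-2})$. The claims about $W$ and the rank-one matrix $X$ follow by expanding the products.

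For part 2, let $c_{jl}=\langle\psi_j,B_{R,h}\psi_l\rangle$. This matrix is positive semidefinite, and $\|c\|_{\rm fac}\le\mu/h$. For $S=R+j+l$, the first identity in (10) gives a $2\times2$ linear system for $z_j^S$ and $z_l^S$. Its solution is

$$
z_j^S=\frac{(1+c_{ll})z_j^R-c_{jl}z_l^R}{\Delta_{jl}},\qquad
z_l^S=\frac{(1+c_{jj})z_l^R-c_{jl}z_j^R}{\Delta_{jl}},\qquad
\Delta_{jl}=(1+c_{jj})(1+c_{ll})-c_{jl}^2 .
$$

These expressions, and the expression for $P_S$ in (10), make sense for all $(j,l)\in N\times N$. Substituting them into the formula for $X_{jl}^S$ defines $\widehat X^{R,h}$.

The matrix $\tilde c_{jl}=c_{jl}/\sqrt{(1+c_{jj})(1+c_{ll})}$ is positive semidefinite, with diagonal at most $\mu/(h+\mu)<1$. Hence

$$
\frac1{\Delta_{jl}}=\frac1{(1+c_{jj})(1+c_{ll})}\sum_{a\ge0}\tilde c_{jl}^{\,2a}
$$

converges in the factorization norm, and it lies within $3\mu/h$ of the all-ones matrix. Viewed as matrices in $(j,l)$, the expressions for $z_j^S$, $z_l^S$ and $P_S$ are therefore within $O(1/h)$ of $z_j^R$, $z_l^R$ and $P_R$ in this norm. Submultiplicativity completes the proof. $\square$

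**Proof of the proposition.** Let $E=L-K$, $d=\operatorname{diag}E$ and $f=(L_{tN}-K_{tN})^\top$. For $0\le\tau\le1$, the pair $G=K+\tau E$, $b=K_{Nt}+\tau f$ satisfies the assumptions above. Write $X^S$ and $W^S$ for the quantities with $h=h_{|S|}$. Differentiating in $\tau$ gives

$$
\dot U(S)=\sum_{j,l\in S}E_{jl}X^S_{jl}-\sum_{j\in S}f_jW_j^S .
$$

Fix $s$, and put $h=h_s$. We bound the $\ell_p$ norm of the vector with coordinates $\mathbb E_s[\dot U(S)-\dot U(S-i)\mid i\in S]$. It is the sum of four parts. Below we use that $h/2\le h_{s-1}\le h$ for $s\ge2$.

*Diagonal entries.* Their contribution is

$$d_iX^S_{ii}+\sum_{j\in S-i}d_j(X_{jj}^S-X_{jj}^{S-i}).$$

By Lemma B.3, its conditional expectation is $O(h^{-2}|d_i|+h^{-3}\pi_s\|d\|_1)$. By (6) and $n\pi_s\le s\le h$, the resulting $\ell_p$ norm is $O(h^{-2}\|d\|_p)$.

*Test block.* The same argument with $W$ in place of $X$ gives $O(h^{-1}\|f\|_p)$.

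*Off-diagonal entries in row or column $i$.* This part occurs for $s\ge2$. Pair it with a vector $u$ of unit norm in the dual of $\ell_p$. Since $i\in S$ with probability $s/n$, the result is

$$
\frac ns\,\mathbb E_s\sum_{i\ne l\in S}u_iE_{il}\,(X^S_{il}+X^S_{li}).
$$

The matrix $H_{il}=u_iE^\circ_{il}$ has $\|H\|_{\infty\to1}\le\|E^\circ\|_{\infty\to p}$. The two parts of Lemma B.3 verify the two hypotheses of Lemma B.2 with $M=O(h^{-2})$. So this part has $\ell_p$ norm $O\big(\frac s{nh^2}\|E^\circ\|_{\infty\to p}\big)$.

*Remaining entries.* This part occurs for $s\ge3$. Fix $i$, and apply Lemma B.2 to the $(s-1)$-subsets $S'$ of $N-i$, with

$$F(S';j,l)=X_{jl}^{S'+i,h_s}-X_{jl}^{S',h_{s-1}}.$$

The first hypothesis holds with $M=O(h^{-3})$ by part 1 of Lemma B.3. For the second, use the matrix $\widehat X^{R+i,h_s}-\widehat X^{R,h_{s-1}}$. By part 2, it is within $O(h^{-3})$ of $X^{R+i,h_s}-X^{R,h_{s-1}}$, which has norm $O(h^{-3})$ by part 1.

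Each coordinate of this part is thus $O(h^{-3}(s/n)^2\|E^\circ\|_{\infty\to1})$. By (6) and $s\le h$, its $\ell_p$ norm is again $O\big(\frac s{nh^2}\|E^\circ\|_{\infty\to p}\big)$.

Finally, $s/n\le2\pi_s$ for $s\ge2$, and $\sum_s1/h_s\le\ell_n$. Summing over $s$ in (2) and using (5) gives

$$n\|\phi(\dot U)\|_p=O\big(\mathcal N_p(E)+\ell_n\|f\|_p\big).$$

Integrating over $\tau\in[0,1]$ proves the proposition. $\square$

### B.3 Proof of Proposition 3.3

From now on, $Q^G_S$ is the zero-padded inverse with ridge $\rho h_{|S|}$, and $P^G$ is the game $S\mapsto b^\top Q_S^Gy$. Define

$$\mathcal M(G)=\sum_{s=1}^n\frac1s\,\mathbb E_sQ_S^G .$$

**Lemma B.4 (Choosing the labels).** *Let $K,L\succeq0$. For any training labels,*

$$\max_{y_t=\pm1}\|\mathcal S(K)-\mathcal S(L)\|_p\ge2\|\phi(P^K-P^L)\|_p.$$

*For some $y\in\{\pm1\}^N$, the right side is at least $2\|(\mathcal M(K)-\mathcal M(L))b\|_p$.*

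*Proof.* The utilities for $y_t=1$ and $y_t=-1$ differ by $4P^G$. This gives the first claim.

Now take uniformly random signs $y$. Then $\mathbb E_y[y_i\phi_i(P^G)]$ is the Shapley value of $i$ in the game $S\mapsto(Q_S^Gb)_i$. That game vanishes when $i\notin S$, so

$$
\mathbb E_y[y_i\phi_i(P^G)]=\frac1n\sum_s\mathbb E_s[(Q_S^Gb)_i\mid i\in S]=(\mathcal M(G)b)_i .
$$

Jensen's inequality gives the second claim. $\square$

Let $\theta=\min\{\kappa^2/4,\rho/18\}$, and let $\sigma\in\{\pm1\}^N$ be chosen below. Take orthonormal vectors $\mathbf e_0,\dots,\mathbf e_n$ and features

$$\psi_j=\sqrt\theta(\mathbf e_j+\sigma_j\mathbf e_0),\qquad\psi_t=\sqrt\theta\,\mathbf e_0.$$

Then $K=\theta(I+\sigma\sigma^\top)$ and $b=\theta\sigma$. Put

$$
q_s=\frac{\theta}{\rho h_s+\theta+\theta s}\le\frac1{18s},\qquad a_s=\frac{q_s}{\rho h_s+\theta}\ge\frac{\theta}{2\rho^2h_s^2}.
$$

On a coalition $S$ of size $s$, we have $Q_S^K=(I-q_s\sigma_S\sigma_S^\top)/(\rho h_s+\theta)$ and $Q_S^Kb=q_s\sigma_S$. Hence the derivative $V$ of $-n\mathcal M(K+\tau E)b$ at $\tau=0$ has coordinates

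$$
V_i=\sum_sa_s\,\mathbb E_s\big[(E_{SS}\sigma_S)_i-q_s\sigma_i\,\sigma_S^\top E_{SS}\sigma_S\ \big|\ i\in S\big]. \tag{11}
$$

Let $d=\operatorname{diag}E$, $A_0=\sum_sa_s$ and $A_1=\sum_sa_s\pi_s$. Set

$$J=A_0\|d\|_p+A_1\|E^\circ\|_{\infty\to p}.$$

The first terms in (11) form the vector $H\sigma$, where $H=A_0(E-E^\circ)+A_1E^\circ$. By (4), $\|H\|_{\infty\to p}\ge J/3$. This norm is attained at a sign vector, which we take as $\sigma$.

For the second terms, expanding the quadratic form gives

$$
\big|\mathbb E_s[\sigma_S^\top E_{SS}\sigma_S\mid i\in S]\big|\le|d_i|+\pi_s\|d\|_1+2\pi_s|(E^\circ\sigma)_i|+\pi_s\frac sn\|E^\circ\|_{\infty\to1}.
$$

By (6), the $\ell_p$ norm of the right side is at most $3s(\|d\|_p+\pi_s\|E^\circ\|_{\infty\to p})$. The second terms in (11) therefore have total norm at most $J/6$. So $\|V\|_p\ge J/6$, and $J\ge c_{\kappa,\rho}\mathcal N_p(E)$ by (5).

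Apply Lemma B.4 to $K$ and $K+\tau E$, divide by $|\tau|$, and let $\tau\to0$. There are finitely many sign labelings. For one of them, the derivative of $\mathcal S(K+\tau E)$ at $0$ therefore has norm at least $2\|V\|_p/n$. The proposition follows. $\square$

### B.4 Proof of Proposition 3.4

The kernel is realized as in Appendix B.3, with $\sigma=\mathbf 1$ and $\theta=\kappa^2/2$. Since $L\preceq K$, we have $Q_S^L\succeq Q_S^K$ for every $S$. Keeping only the term $s=1$ of $\mathcal M$ gives

$$
2\|(\mathcal M(L)-\mathcal M(K))b\|_1\ge\kappa^2\,\mathbf 1^\top(\mathcal M(L)-\mathcal M(K))\mathbf 1
\ge\frac{\kappa^2}n\sum_i\Big(\frac1{L_{ii}+\rho}-\frac1{K_{ii}+\rho}\Big)\ge\frac{\kappa^2\operatorname{tr}(K-L)}{n(\kappa^2+\rho)^2}.
$$

The matrix $K-L$ is positive semidefinite. Its compression to the $(n-r)$-dimensional null space of $L$ is at least $\frac{\kappa^2}2I$. Thus $\operatorname{tr}(K-L)\ge(n-r)\kappa^2/2$, and Lemma B.4 finishes the proof. $\square$

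### B.5 Proof of Corollary 3.1

Let $E=K-L\succeq0$. Then $L^+\succeq0$, and $K-L^+=E^\circ$ has zero diagonal. Since $E^2\preceq\|E\|_2E$, every row of $E$ has Euclidean norm at most $\kappa\sqrt{n\eta}$. Therefore

$$\|E\|_{\infty\to1}\le n^2\eta,\qquad\|E\|_{\infty\to\infty}\le n\kappa\sqrt\eta .$$

The bounds for $L^+$ follow from (4) and Proposition 3.2. Under the fixed rule, $\mathcal N_p$ has no separate diagonal term, so the bounds also hold for $L$.

Part 1 follows from $\operatorname{tr}K\le n\kappa^2$.

For part 2, work in the span of the training features. Let $\Sigma=\frac1n\sum_j\psi_j\psi_j^\top$, so that $\eta=\|(I-\Pi)\Sigma(I-\Pi)\|_2$. Put $\tau=16\kappa^2\log(n/\delta)/m$. Since $\eta\le\kappa^2$, we may assume $\tau\le\kappa^2$.

We use the matrix Chernoff bound (Tropp, 2012) in the following form. If $m$ independent positive-semidefinite matrices of dimension at most $n$ have mean $I$ and norm at most $M$, then their sum is at least $\frac m2I$ except with probability $ne^{-m/(8M)}$. Apply it to

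$$(\Sigma+\tau I)^{-1/2}(\psi_j\psi_j^\top+\tau I)(\Sigma+\tau I)^{-1/2}$$

for the sampled landmarks $j$, with $M=2\kappa^2/\tau$. With probability at least $1-\delta$, we obtain $\Sigma+\tau I\preceq2(\widehat\Sigma+\tau I)$, where $\widehat\Sigma$ is the average of $\psi_j\psi_j^\top$ over the landmarks. Since $\widehat\Sigma(I-\Pi)=0$, this gives $\eta\le\tau$.

For part 3, the projected test block satisfies

$$\|K_{tN}-L_{tN}\|_2^2=n\,\psi_t^\top(I-\Pi)\Sigma(I-\Pi)\psi_t\le n\kappa^2\eta.$$

So the test-block term of Proposition 3.2 adds $O(\ell_n\sqrt\eta)$ when $p=1$. This absorbs the training-block term because $\eta\le\kappa\sqrt\eta$. $\square$

### B.6 Proof of Proposition 3.5

The upper bounds follow from Corollary 3.1. For the lower bounds we need the leading term of the Shapley value. Let $G\succeq0$ have diagonal at most $\kappa^2$, and define

$$
\nu_s=\frac s{\rho h_s}\le\frac1\rho,\qquad Z_s^G=\Big(I+\frac{\nu_s}nG\Big)^{-1},\qquad
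I_i^G=\sum_{s=1}^{n-1}\frac{(Z^G_sb)_i\,(Z^G_sy)_i}{\rho h_s},\qquad
\omega_n=\sum_{s=1}^{n}\frac{\sqrt s}{h_s^2}.
$$

Under both ridge rules, $\omega_n=o(\ell_n)$.

**Lemma B.5 (Leading term).** *For $n\ge3$, we have $\|Z_s^G\|_{\infty\to\infty}\le1+\mu$ and*

$$(n-1)\big(\phi_i(P^G)-\phi_j(P^G)\big)=I_i^G-I_j^G+O(\omega_n).$$

*Proof.* Use the notation of Appendix B.2, with $h=h_s$ and $v\in\{b,y\}$. Let

$$
\bar w=\Big(\frac sn\sum_{l\in N}\psi_l\psi_l^\top+\rho hI\Big)^{-1}\frac sn\sum_{l\in N}v_l\psi_l,\qquad \bar z_l=v_l-\langle\psi_l,\bar w\rangle.
$$

The Woodbury identity gives $\bar z=Z_s^Gv$. Also $\|\bar w\|\le\kappa\|v\|_\infty/\rho$. Both facts hold for any vector $v$, which proves the norm bound.

Subtracting the normal equations gives

$$
w_{R,h}(v)-\bar w=B_{R,h}\Big(\sum_{l\in R}\bar z_l\psi_l-\frac sn\sum_{l\in N}\bar z_l\psi_l\Big).
$$

Let $R$ be as in (3). The bracket has mean of norm $O(1)$, because $|\frac{s-1}{n-2}-\frac sn|\le\frac1{n-2}$. Its variance is $O(s)$, because it sums $s-1$ bounded vectors sampled without replacement. Thus $\mathbb E\|w_{R,h}(v)-\bar w\|=O(\sqrt s/h)$. By (10) and Lemma B.3,

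$$
\mathbb E[P_{R+i,h}-P_{R,h}]=\frac{(Z_s^Gb)_i(Z_s^Gy)_i}{\rho h}+O\Big(\frac{\sqrt s}{h^2}\Big).
$$

The same holds for $j$. Subtracting and summing in (3) proves the lemma. $\square$

**The instance.** Fix $r,\kappa,\rho$ and let $n\to\infty$. All $o(\cdot)$ terms below are uniform in the coordinate, in $s$, in $L$ and in the labels.

Put $m=2r+2$ and $\theta=\kappa^2/2$. Take $\psi_t=\sqrt\theta(1,0)$ and $\psi_j=\sqrt\theta(1,\xi_j)$, where $\xi_j\in\mathbb R^m$ is a unit vector. There are $2^m$ *probe* samples, one with $\xi_j=\sigma/\sqrt m$ for each $\sigma\in\{\pm1\}^m$. The other samples are divided as evenly as possible among $\pm\mathbf e_1,\dots,\pm\mathbf e_m$. Then $b=\theta\mathbf 1$ and

$$\frac1n\sum_j\xi_j=o(1),\qquad \frac1n\sum_j\xi_j\xi_j^\top=\frac Im+o(1).$$

Let $L=L_0+D\in\mathcal L_r$ be arbitrary. Define the label-independent numbers

$$g_i=\sum_{s<n}\frac{(Z_s^Kb-Z_s^Lb)_i}{\rho h_s}.$$

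**Two families of labels.** For $a\in[-1,1]^m$, let $\tilde y_j=\langle a,\xi_j\rangle$. Let $y$ equal $0$ on the probes and $\tilde y$ elsewhere. We have $K\mathbf 1/n=\theta\mathbf 1+o(1)$, and both $Ky/n$ and $K\tilde y/n$ equal $\theta\tilde y/m+o(1)$. It follows that

$$
Z_s^Kb=\frac{\theta}{1+\nu_s\theta}\mathbf 1+o(1),\qquad Z_s^Ky=y-\frac{\nu_s\theta}{m+\nu_s\theta}\tilde y+o(1).
$$

To verify these, multiply the main terms by $I+\nu_sK/n$ and use the norm bound of Lemma B.5.

If $L_0y=0$, then $Ly/n=Dy/n=o(1)$, so $Z_s^Ly=y+o(1)$. For $\delta=\phi(P^K-P^L)$, Lemma B.5 now gives

$$
(n-1)\delta_i=g_iy_i-\beta\tilde y_i+\alpha+o(\ell_n), \tag{12}
$$

where $\alpha$ does not depend on $i$ and

$$
\beta=\sum_{s<n}\frac{\theta}{\rho h_s(1+\nu_s\theta)}\cdot\frac{\nu_s\theta}{m+\nu_s\theta}\ \asymp_{\kappa,\rho}\ \frac{\ell_n}m .
$$

Similarly, if $y'\in[-1,1]^N$ satisfies $Ky'=L_0y'=0$, the corresponding vector $\delta'$ obeys

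$$
(n-1)\delta'_i=g_iy_i'+\alpha'+o(\ell_n). \tag{13}
$$

**Choice of labels.** An extreme point of the intersection of a cube with a linear subspace of codimension $q$ has at most $q$ coordinates outside $\{\pm1\}$.

- Choose $a$ extreme subject to $L_0y=0$ and $\sum_i(g_iy_i-\beta\tilde y_i)=0$. These impose at most $r+1=m/2$ independent conditions, so at least $m/2$ coordinates of $a$ are $\pm1$.
- Choose $y'$ extreme subject to $Ky'=L_0y'=0$ and $\sum_ig_iy_i'=0$. All but at most $m+r+2$ coordinates of $y'$ are $\pm1$.

**Largest error.** Choose $\sigma$ with $\langle a,\sigma\rangle=\|a\|_1\ge m/2$. Subtracting (12) at the probes $\sigma$ and $-\sigma$ gives

$$2(n-1)\|\delta\|_\infty\ge\beta\sqrt m-o(\ell_n).$$

**Total error.** If the coordinates of $u$ sum to zero, then $\|u+\alpha\mathbf 1\|_1$ is at least both $n|\alpha|$ and $\|u\|_1-n|\alpha|$. It is therefore at least $\|u\|_1/2$. By our choice of labels, this applies to (12) and (13).

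At least $n/2-o(n)$ non-probe samples have $|y_i|=|y_i'|=1$. For each of them,

$$|g_iy_i-\beta\tilde y_i|+|g_iy_i'|=|g_i-\beta|+|g_i|\ge\beta.$$

Hence $\|\delta\|_1+\|\delta'\|_1\ge\beta/4-o(\ell_n)$.

By the first claim of Lemma B.4, a suitable test label transfers each bound to $\mathcal S(K)-\mathcal S(L)$. Since $\beta\asymp_{\kappa,\rho}\ell_n/r$ and $L$ was arbitrary, both lower bounds hold for all $n\ge n_0(r,\kappa,\rho)$. $\square$
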